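# The Price of Privatizing Before Planning in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamics of a Markov decision process can be hidden from an untrusted planner by privatizing each transition vector separately, as in the algorithm of Gohari, Hale and Topcu. We determine how much value this architecture must lose, over all mechanisms and planners, and how much is recovered by $R$ rounds of interaction. Consider $S$ states, $A$ actions, horizon $T$ and total reward in $[0,1]$. Let $\sigma=b/\epsilon$, where $b$ is the adjacency radius, and assume $\epsilon\le1$ and $\delta\le\epsilon/(400SA)$. Up to factors that depend only on $T$, the minimax loss under $(\epsilon,\delta)$-differential privacy with $R<T$ rounds is
$$\min\Big\{1,\ \sigma\log A+\big(\sigma\sqrt{S\log A}\big)^R\Big\}.$$
This holds for every $A\ge2$ when $R=1$, and for $A\ge S^2$ when $R\ge2$. With $T$ rounds the loss drops to $\min\{1,\sigma\log A\}$, the rate of a trusted planner. We also construct models of size polynomial in $T$ on which every protocol with $T-1$ rounds has constant loss, while $T$ rounds give vanishing loss.

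## I. Introduction

The party that computes a control policy is often not trusted with the model on which the policy is based. For example, a planning service may combine forecasts from many business units, each of which knows the likely outcomes of one decision and wants to keep the details confidential. In a Markov decision process (MDP), these forecasts are the transition vectors.

Gohari, Hale and Topcu [1] protect the transition vectors with differential privacy. They pass each vector independently through the Dirichlet mechanism [2], run dynamic programming on the results, and bound the effect of the noise on the value of the policy. Their work leaves open how much could be gained from a better mechanism or a better planner.

Our main contribution is a lower bound that covers every mechanism acting on the vectors separately and every way of planning from its outputs. Let $b$ be the size of the changes to be hidden, and let $\sigma=b/\epsilon$. Throughout, $\epsilon\le1$ and $\delta\le\epsilon/(400SA)$. For a fixed horizon $T\ge2$ and $S\ge\log A$, the best possible loss has order $\min\{1,\sigma\sqrt{S\log A}\}$. A trusted planner, who sees the whole model and releases only a private policy, loses $\min\{1,\sigma\log A\}$. The dependence on the number of states therefore comes from the architecture, and no replacement for the Dirichlet mechanism removes it.

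The reason is that a vector must be privatized before anyone knows the value function by which it will be multiplied. This suggests letting the planner publish its estimates and ask again. We show that each further round multiplies the state-dependent part of the loss by about $\sigma\sqrt{S\log A}$. When $A\ge S^2$, no protocol converges faster until round $T$, at which point backward induction can be run one stage per round. For large models of this kind, even one round fewer than backward induction forces a constant loss.

The lower bound uses a layered MDP. Each good state has one action that leads to the good states of the next layer, and its other actions are decoys. Privacy prevents this action from being recognized before the good states of the next layer are known. Information thus moves backward by only one layer per round.

**Related work.** Later work in the line of [1] privatizes rewards [4] and data-driven Markov chains [5], and analyzes specific mechanisms. Lower bounds are known for privately estimating a Markov chain [6] and for private reinforcement learning [7], [8], most recently in [9], [10]. They concern learning from sampled transitions or trajectories. In our setting each vector is known exactly to its holder, and the limited resource is interaction. We know of no earlier lower bound for the model of [1].

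The closest precedent for the factor $\sqrt S$ is the lower bound of McGregor et al. [11] for the inner product of two private vectors. That bound persists under interaction, whereas ours disappears with enough rounds. Joseph, Mao and Roth [12] separate $k$ from $k+1$ rounds in local privacy. Their result concerns the number of users needed for pointer chasing when each user speaks once. We let every holder speak in every round, and we obtain matching error rates for planning.

Several of our tools are borrowed. The layered argument follows the pattern of pointer-chasing and set-chasing lower bounds [13], [14]. Lemma 4 combines amplification by subsampling [15] with the max-information argument of [16], [17]. Lemma 2 is the standard packing bound for private selection (see [19]). Our algorithm adapts the recentering step of variance-reduced value iteration [18]. Stage-by-stage private backward induction is not new; it appears, for example, in [20].

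## II. Preliminaries

This section fixes the model and the quantity that we bound.

### A. Notation

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and we denote the unit simplex in $\mathbb R^n$ by $\Delta(n)$. For a random variable $X$, let $\|X\|_{L^p}=(\mathbf E|X|^p)^{1/p}$. Logarithms are natural. The symbols $C,C_0,C_1$ denote sufficiently large absolute constants. We write $f\asymp_T g$ if $f/g$ lies between two positive numbers that depend only on $T$.

### B. Markov decision processes

An MDP has $S\ge3$ states, $A\ge2$ actions at every state, an initial state $s_0$ and a horizon $T$. The one-step reward $r(s,a)\ge0$ and terminal reward $r_T(s)\ge0$ are scaled so that $T\max r+\max r_T\le1$. All of this is public. The private *model* is the collection $\mathcal P$ of vectors $P_h\in\Delta(S)$, one for each state-action pair $h=(s,a)$.

Let $V_t^\pi(s)\in[0,1]$ be the expected total reward of policy $\pi$ from state $s$ at stage $t$, and let $V_t^*$ be the optimal value. There is no discounting except in Section IV-C.

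### C. Differential privacy

**Definition 1** (After [1], [2]). Fix $b\in(0,1]$. Two vectors in $\Delta(S)$ are *$b$-adjacent* if they differ in at most two entries and their 1-norm distance is at most $b$. Two models are adjacent if one is obtained from the other by replacing one vector with a $b$-adjacent vector. A random output $Y$ is *$(\epsilon,\delta)$-differentially private* if, for all adjacent $\mathcal P,\mathcal P'$ and all events $E$,
$$\mathbb P_{\mathcal P}(Y\in E)\le e^\epsilon\,\mathbb P_{\mathcal P'}(Y\in E)+\delta .$$

We set $\sigma=b/\epsilon$ and assume throughout that
$$0<\epsilon\le1,\qquad 0\le\delta\le\frac{\epsilon}{400SA}.\tag{1}$$
If two models are joined by a chain of $g$ adjacencies, iterating the definition gives
$$\mathbb P_{\mathcal P}(Y\in E)\le e^{g\epsilon}\,\mathbb P_{\mathcal P'}(Y\in E)+(e^{g\epsilon}-1)\,\delta/\epsilon.\tag{2}$$
Such a chain can move mass up to $gb/2$ from one entry of a vector to another.

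### D. Protocols and the loss due to privacy

**Definition 2.** An *$R$-round protocol* has one holder for each pair $h$, who knows $P_h$. The initial transcript $\tau_0$ is a public random seed. In round $j$, the holders independently broadcast messages, and the law of the message of $h$ depends only on $(P_h,\tau_{j-1})$. Appending these messages to $\tau_{j-1}$ gives $\tau_j$. The planner computes a policy $\bar\pi$ from $\tau_R$. The protocol is *private* if $\tau_R$ is $(\epsilon,\delta)$-differentially private.

Messages take values in arbitrary standard Borel spaces, and the protocol may depend on all public data. The planner's queries are functions of the transcript. Holders with persistent private randomness are covered by conditioning on their earlier messages. The algorithm of [1] has this form with $R=1$.

The utility of an algorithm in [1] is $V_0^{\bar\pi}(s_0)$. We call $\mathbf E[V_0^*(s_0)-V_0^{\bar\pi}(s_0)]$ the *loss*, and define
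$$\mathcal L_R=\sup_{r,\,r_T}\ \inf_{\text{private $R$-round protocols}}\ \sup_{\mathcal P}\ \mathbf E\big[V_0^*(s_0)-V_0^{\bar\pi}(s_0)\big].$$
The trusted loss $\mathcal L_{\rm tr}$ takes the infimum over all $(\epsilon,\delta)$-differentially private maps from $\mathcal P$ to a policy. By post-processing, $\mathcal L_{\rm tr}\le\mathcal L_R$.

The "cost of privacy" in [1] compares the value reported by the planner with the conditional mean of the policy's true value. An unrestricted planner can make this difference zero by reporting that mean. We therefore study the lost utility directly.

## III. Interactive Synthesis Algorithm

We first give the protocol that our lower bound will match.

### A. Algorithm

The planner keeps estimates $W_t$ of the optimal values. Each holder reports the inner product of its vector with these estimates, which needs only scalar noise. A noisy copy of the full vector is used only to correct for changes in the estimates.

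**Algorithm 1.** Set $\lambda=2RT\sigma$ and $W_t=0$ for all $t$. Repeat the following steps for $R$ rounds.

1. For each $t\in\{0,\dots,T-1\}$, each holder $h$ broadcasts
$$\tilde P_{h,t}=P_h+N_{h,t},\qquad y_{h,t}=P_h^\top W_{t+1}+\zeta_{h,t}.$$
All noise entries are fresh independent Laplace variables of scale $\lambda$.
2. The planner sets $\hat V_T=r_T$. For $t=T-1,\dots,0$ and $h=(s,a)$, it computes
$$\hat Q_t(h)=r(h)+y_{h,t}+\tilde P_{h,t}^\top(\hat V_{t+1}-W_{t+1}),\qquad \hat V_t(s)=\max_a\hat Q_t(s,a).$$
3. The planner replaces each $W_t$ by $\hat V_t$ clipped to $[0,1]$.

Output a policy $\bar\pi$ that is greedy for the last $\hat Q$.

### B. Proof of differential privacy

Fix the earlier messages. Since $W_{t+1}\in[0,1]^S$, an adjacent change moves $(P_h,P_h^\top W_{t+1})$ by at most $2b$ in 1-norm. Each holder makes $RT$ such releases. By the Laplace mechanism and adaptive composition [3], the transcript is differentially private with parameters $(2RTb/\lambda,0)=(\epsilon,0)$.

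## IV. Utility Analysis

We bound the loss of Algorithm 1, and then prove the lower bound for all protocols.

### A. Upper bound for finite-horizon MDPs

The analysis uses the following moment estimate.

**Lemma 1.** Let $p\ge2$, and let $N\in\mathbb R^S$ have independent Laplace entries of scale $\lambda$. Let $x$ be a random vector, independent of $N$, with $\|x_i\|_{L^p}\le u$ for all $i$. Then $\|N_1\|_{L^p}\le6\lambda p$ and
$$\|N^\top x\|_{L^p}\le6\lambda\big(\sqrt{pS}+p\big)u.$$

*Proof.* See Appendix I. ∎

**Theorem 1.** For every model, the loss of Algorithm 1 is at most
$$CRT^3\sigma\log A+\big(CRT^{5/2}\sigma\sqrt{S\log A}\big)^R.$$
Moreover, there is an $(\epsilon,0)$-private $T$-round protocol with loss at most $CT^3\sigma\log A$.

*Proof.* In any round, $\hat Q_t(h)=r(h)+P_h^\top\hat V_{t+1}+\xi_t(h)$, where
$$\xi_t(h)=\zeta_{h,t}+N_{h,t}^\top(\hat V_{t+1}-W_{t+1}).$$
Define $D_T=0$ and
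$$D_t(s)=\max_a\big\{|\xi_t(s,a)|+P_{(s,a)}^\top D_{t+1}\big\}.$$
Backward induction shows that $D_t$ bounds both $|\hat V_t-V_t^*|$ and $|\hat V_t-V_t^\pi|$, where $\pi$ is greedy for $\hat Q$.

Let $p=3T\log A\ge2$. Let $d_j$ be the value of $\max_{t,s}\|D_t(s)\|_{L^p}$ in round $j$, which is finite, and let $d_0=1$. The loss is at most $2d_R$. Taking a maximum of $A$ variables increases the largest $L^p$ norm by a factor of at most $A^{1/p}=e^{1/(3T)}$. Hence
$$d_j\le2T\max_{t,h}\|\xi_t(h)\|_{L^p}.\tag{3}$$

Clipping does not increase the distance to $V^*_{t+1}$. Each entry of $\hat V_{t+1}-W_{t+1}$ therefore has $L^p$ norm at most $d_j+d_{j-1}$. This vector is independent of $N_{h,t}$. With $\alpha=12T\lambda p$ and $\kappa=12T\lambda\sqrt{pS}$, Lemma 1 gives
$$d_j\le\alpha+(\alpha+\kappa)(d_j+d_{j-1}).$$
If $\alpha,\kappa\le1/8$, then $d_j\le\frac43\alpha+\frac43(\alpha+\kappa)d_{j-1}$, and so
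$$d_R\le2\alpha+(3\max\{\alpha,\kappa\})^R\le5\alpha+(3\kappa)^R.$$
The loss never exceeds one, so in all cases it is at most $10\alpha+(8\kappa)^R$. This proves the first claim.

For the second claim, set $W_T=r_T$ and treat stage $t=T-j$ in round $j$. The holders send only $y_{h,t}$, with noise scale $T\sigma$, which is private by composition. The planner sets $\hat Q_t(h)=r(h)+y_{h,t}$, chooses $\bar\pi_t$ greedily, and lets $W_t$ be $\max_a\hat Q_t$ clipped to $[0,1]$. With $\xi=\zeta$, the same $D_t$ bounds $|W_t-V_t^*|$ and $|W_t-V_t^{\bar\pi}|$. By (3), the loss is at most $24T^2\sigma p$. ∎

### B. Lower bound for finite-horizon MDPs

The term $\sigma\log A$ is unavoidable even for a trusted planner.

**Lemma 2.** Under (1), $\mathcal L_{\rm tr}\ge\frac1{100}\min\{1,\sigma\log A\}$.

*Proof.* See Appendix II. ∎

For the other term, fix $1\le R<T$ and a private $R$-round protocol. In the rest of this subsection we assume (1) and
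$$S\ge C_0R^4\log A,\qquad\text{and either }R=1\text{ or }A\ge S^2.\tag{4}$$
Set
$$q=4R,\quad n=\Big\lfloor\frac{S-3}{4R^2}\Big\rfloor,\quad m=\Big\lfloor\frac{\sqrt{n\log A}}{200}\Big\rfloor,\quad \mu=\min\Big\{\frac\sigma4,\frac1m\Big\},\quad \rho=m\mu .$$
For $C_0$ large enough, (4) implies
$$S\ge10^4,\qquad 120R\log A\le m\le\frac n2,\qquad m\ge\frac{\sqrt{S\log A}}{500R}.\tag{5}$$

**The random model.** Layer $0$ consists of $s_0$. For $1\le t\le R$, layer $t$ is $\{t\}\times[n]\times[q]$. There are two absorbing states, Hit and Miss, and any remaining states lead to Miss. The only nonzero reward is $r_T(\mathrm{Hit})=1$.

Draw $v_1,\dots,v_R$ independently and uniformly from $[q]^n$. The *good* states are
$$G_0=\{s_0\},\qquad G_t=\{(t,i,v_t(i)):i\in[n]\}\quad(1\le t\le R).$$
In layer $R$, every action leads to Hit from a good state and to Miss from any other state. The vectors in each layer $t<R$ are generated as follows, with all draws independent.

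1. Each state $s$ draws a uniform action $a_s$. The pair $(s,a_s)$ is *planted* if $s\in G_t$.
2. Each pair $h$ receives a *key* $w_h\in[q]^n$. A planted pair receives $w_h=v_{t+1}$. Every other pair receives a *fresh* key, meaning an independent uniform one.
3. Each pair $h$ draws a uniform $m$-element set $I_h\subset[n]$. The vector $P_h$ puts mass $\mu$ on $(t+1,i,w_h(i))$ for each $i\in I_h$, and mass $1-\rho$ on Miss.

The first action matters on almost all of these models.

**Lemma 3.** With probability at least $0.99$, we have $V_0^*(s_0)=\rho^R$, and every policy whose first action differs from $a_{s_0}$ has value at most $\rho^R/2$.

*Proof.* See Appendix III. ∎

**Comparison models.** To *erase* a layer $t<R$ is to give all its pairs fresh keys. To erase layer $R$ is to send all its actions to Miss. For $0\le t\le R+1$, let $\mathbb P_t$ be the joint law of all draws and the transcript when layers $0,\dots,t-1$ are erased, and let $\mathbf E_t$ be its expectation. The actual experiment is $\mathbb P_0$. Only layers $t-1$ and $t$ use $v_t$. Thus, under $\mathbb P_{t'}$ with $t'>t$, the vector $v_t$ is independent of the model, the transcript and the other $v_i$.

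Only finitely many transition vectors occur in these experiments. Each message kernel therefore has a density with respect to its average over those vectors. Given the model, $\tau_j$ has density $\prod_hf_{h,j}(P_h)$ with respect to a fixed measure, where $f_{h,j}$ is the product of the densities of the first $j$ messages of $h$. We suppress the transcript in this notation. The factor $f_{h,j}$ depends on it only through $\tau_{j-1}$ and the round-$j$ message of $h$.

For $h$ in a layer $t<R$, let $g_{h,j}(w)$ be the average of $f_{h,j}(P_h)$ over $I_h$ when $w_h=w$. Let $\bar g_{h,j}$ be the average of $g_{h,j}(w)$ over $w$, and put
$$L_{h,j}(w)=g_{h,j}(w)/\bar g_{h,j},$$
with $0/0=1$. The product form has three consequences for pairs with fresh keys, under any $\mathbb P_t$.

- **(F1)** The conditional probability of $w_h=w$ given $\tau_j$ is $q^{-n}L_{h,j}(w)$.
- **(F2)** For fixed $w$ and $h\ne h'$, both $L_{h,j}(w)$ and $L_{h,j}(w)L_{h',j}(w)$ have mean one. They are the likelihood ratios of the transcript when the corresponding keys are set to $w$.
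- **(F3)** Given $\tau_{j-1}$ and $v_1,\dots,v_R$, the round-$j$ messages of these pairs are independent, with densities $\bar g_{h,j}/\bar g_{h,j-1}$.

Privacy enters only through the next lemma, which limits what the transcript reveals about one fresh key. Put
$$M=A^{1/10},\qquad\beta=\frac1{100A}.$$

**Lemma 4.** If $h$ has a fresh key under $\mathbb P_t$, then $\mathbb P_t\big(L_{h,j}(w_h)>M\big)\le\beta$ for every $j\le R$.

*Proof.* See Appendix IV. ∎

This information is too little to make one action stand out among $A$. For a state $s$ in layer $t<R$, define
$$X_s=\frac1A\sum_a\min\big\{L_{(s,a),R-t}(v_{t+1}),\,M\big\}-1.$$

**Lemma 5.** For $0\le t<R$ and any fixed set $G$ of $k$ states in layer $t$,
$$\mathbf E_{t+2}\Big[\Big(\sum_{s\in G}X_s\Big)^2\Big]\le\frac{k(M-1)}A+2\beta k^2 .$$

*Proof.* See Appendix V. ∎

We can now prove the main lower bound.

**Theorem 2.** Let $1\le R<T$, and assume (1) and (4). The loss of every private $R$-round protocol, averaged over the random model, is at least $\rho^R/12$. In particular,
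$$\mathcal L_R\ \ge\ \frac1{12}\min\Big\{1,\ \frac{\sigma\sqrt{S\log A}}{2000R}\Big\}^R .$$

*Proof.* For $1\le t\le R$, let $\eta_t$ be the total variation distance between the laws of $(v_t,\tau_{R-t})$ under $\mathbb P_t$ and $\mathbb P_{t+1}$. Since $\tau_0$ is an independent seed, $\eta_R=0$. We show that $\eta_1$ is small, and then that the planner often chooses the wrong first action.

*Step 1: changing the measure.* Fix $0\le t<R$ and put $j=R-t$. Let $Z_t$ consist of $G_t$, $v_{t+1}$, $\tau_{j-1}$ and the round-$j$ messages of the holders in layer $t$. For every $s$ in layer $t$, the variable $X_s$ is a function of $Z_t$.

Layer $t$ is erased under both $\mathbb P_{t+1}$ and $\mathbb P_{t+2}$. Under both laws, $G_t$ is independent of the other components of $Z_t$, and (F3) gives the conditional law of the round-$j$ messages of layer $t$. The conditional law of $Z_t$ given $(v_{t+1},\tau_{j-1})$ is therefore the same under both. Since $j-1=R-(t+1)$, every function $\Phi$ with values in $[0,1]$ satisfies
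$$\mathbf E_{t+1}\Phi(Z_t)\le\mathbf E_{t+2}\Phi(Z_t)+\eta_{t+1}.\tag{6}$$

*Step 2: erasing one layer per round.* We claim that $\eta_1\le0.03$. This is immediate for $R=1$, so let $R\ge2$ and $1\le t<R$.

Condition on $v_1,\dots,v_R$. Passing from $\mathbb P_{t+1}$ to $\mathbb P_t$ changes only the factors of the transcript density that belong to states $s\in G_t$. For such a state, the factor $\prod_a\bar g_{(s,a),j}$ becomes
$$\frac1A\sum_ag_{(s,a),j}(v_{t+1})\prod_{a'\ne a}\bar g_{(s,a'),j}.$$
The likelihood ratio of $(v_t,v_{t+1},\tau_j)$ is thus
$$\Lambda=\prod_{s\in G_t}\frac1A\sum_aL_{(s,a),j}(v_{t+1})\ \ge\ \prod_{s\in G_t}(1+X_s).$$
It is a function of $Z_t$, so (6) gives
$$\eta_t\le\mathbf E_{t+1}(1-\Lambda)_+\le\eta_{t+1}+\mathbf E_{t+2}(1-\Lambda)_+ .$$

For real numbers $x_s\ge-1$,
$$\Big(1-\prod_s(1+x_s)\Big)_+\le\Big|\sum_sx_s\Big|+4\sum_sx_s^2 .$$
Indeed, the right side exceeds one if some $x_s<-1/2$. Otherwise the inequality follows from $\log(1+x)\ge x-x^2$ and $e^y\ge1+y$.

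Under $\mathbb P_{t+2}$, the set $G_t$ is independent of the variables $X_s$. We apply Lemma 5 with $k=n$ and with $k=1$ to obtain
$$\eta_t-\eta_{t+1}\le\sqrt{nA^{-0.9}+\frac{n^2}{50A}}+8nA^{-0.9}.$$
Now sum over $t$, using $n\le S/(4R^2)$, $A\ge S^2$, $R\ge2$ and $S\ge10^4$. This gives
$$\eta_1\le\sqrt{\frac{S^{-0.8}}4+\frac1{3200}}+S^{-0.8}\le0.03 .$$

*Step 3: the first action.* Let $\hat a$ be the first action of $\bar\pi$, and let $\pi(a)$ be the probability that $\hat a=a$ given $\tau_R$. Conditional on $a_{s_0}=a$, the law of $(v_1,\tau_R)$ under $\mathbb P_0$ has density $L_{(s_0,a),R}(v_1)$ with respect to its law under $\mathbb P_1$. Truncating these densities at $M$ gives
$$\begin{aligned}\mathbb P_0(\hat a\ne a_{s_0})&=\mathbf E_1\Big[\frac1A\sum_a(1-\pi(a))L_{(s_0,a),R}(v_1)\Big]\\&\ge1+\mathbf E_1X_{s_0}-\frac MA\ \ge\ 1-\frac MA-\mathbf E_1(-X_{s_0})_+ .\end{aligned}$$
The variable $(-X_{s_0})_+$ lies in $[0,1]$. By (6) with $t=0$ and by Lemma 5,
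$$\mathbf E_1(-X_{s_0})_+\le\eta_1+\sqrt{\frac{M-1}A+2\beta}.$$
For $A\ge2$ we have $M/A\le0.54$, $2\beta\le0.01$, and
$$\frac{M-1}A\le\frac{\log A}{10A^{0.9}}\le\frac1{9e}.$$
The square root is therefore at most $0.23$, and $\mathbb P_0(\hat a\ne a_{s_0})\ge1-0.54-0.03-0.23=0.2$.

By Lemma 3, the average loss is at least $(0.2-0.01)\rho^R/2\ge\rho^R/12$. The last claim follows from $\rho=\min\{1,m\sigma/4\}$ and (5). ∎

The Dirichlet mechanism is defined only in the interior of the simplex, whereas our vectors have zero entries. The zeros are not essential. Replace every $P_h$ by $(1-\omega)P_h+\omega\mathbf 1/S$ with $\omega=1/(2T)$. This map preserves adjacency, so composing it with a protocol that is private on its image gives a private protocol. By backward induction, the map multiplies the differences between optimal action values at stage $0$ by $(1-\omega)^T\ge1/2$. Hence Lemma 2 and Theorem 2 hold, with half the stated bounds, even if privacy and accuracy are required only on models whose entries are all at least $1/(2TS)$.

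### C. Lower bound for infinite-horizon MDPs

The same construction applies to discounted rewards.

**Corollary 1.** Consider discount factor $\gamma\in(0,1)$ and rewards in $[0,1-\gamma]$. Assume (1), (4) and $R+1\le1/(2(1-\gamma))$. There is a reward function for which every private $R$-round protocol has worst-case loss at least
$$\frac1{24}\min\Big\{1,\ \frac{\sigma\sqrt{S\log A}}{2000R}\Big\}^R.$$

*Proof.* Pay $1-\gamma$ for each step spent in Hit. This state is entered at time $R+1$ or never. All values at $s_0$ in Theorem 2 are therefore multiplied by $\gamma^{R+1}\ge1-(R+1)(1-\gamma)\ge1/2$. ∎

## V. Round Complexity

Combining the bounds gives the minimax loss.

**Theorem 3.** Assume (1). If $R\ge T$, then
$$\mathcal L_R\asymp_T\mathcal L_{\rm tr}\asymp_T\min\{1,\sigma\log A\}.$$
If $1\le R<T$, and either $R=1$ or $A\ge S^2$, then
$$\mathcal L_R\asymp_T\min\Big\{1,\ \sigma\log A+\big(\sigma\sqrt{S\log A}\big)^R\Big\}.$$
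Both rates are attained with $\delta=0$.

*Proof.* Theorem 1 gives the upper bounds, and Lemma 2 gives the lower bound of order $\min\{1,\sigma\log A\}$. Let $R<T$. If $S\ge C_0R^4\log A$, Theorem 2 supplies the remaining term. Otherwise
$$\min\big\{1,(\sigma\sqrt{S\log A})^R\big\}\le\min\big\{1,\sqrt{C_0}\,R^2\sigma\log A\big\},$$
and Lemma 2 already covers it. ∎

The following examples, all under (1), show how many rounds are needed.

**Example 1** (Fixed horizon). Fix $T$ and $z>0$. Let $S=\lceil\sigma^{-z}\rceil$ and $A=S^2$, and let $\sigma\to0$. If $z<2$, the trusted rate is attainable up to logarithmic factors exactly when
$$R\ge\min\Big\{T,\ \frac2{2-z}\Big\}.$$
If $z\ge2$, the loss stays bounded away from zero for every $R<T$.

**Example 2** (Growing horizon). Let $\sigma=T^{-4}$ and $S=\lceil C_1T^{10}\rceil$, and let $A$ be the power of two in $[S^2,2S^2)$. For $R=T-1\ge1$, condition (4) holds and $\rho=1$. Theorems 1 and 2 give
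$$\mathcal L_{T-1}\ge\frac1{12},\qquad\mathcal L_T=O\Big(\frac{\log T}T\Big).$$

**Example 3** (Two actions). In Example 2, replace each state by a binary decision tree with $A-1$ states. The $A$ actions at its last level carry the original vectors, which now lead to the roots of the trees. The new MDP has two actions, polynomially many states, and horizon $T'=T\log_2A=O(T\log T)$.

A protocol for the new MDP yields one for the original MDP with the same privacy, rounds and loss, because any holder can simulate the holders of the known tree edges. Thus $\Omega(T'/\log T')$ rounds are needed for a loss below $1/12$, even with two actions. By Theorem 1, $T'$ rounds give loss $O(\log^3T/T)$.

## VI. Conclusion

Under (1) and for a fixed horizon $T\ge2$, we determined the best loss achievable by privatizing each transition vector once and then planning. Until it saturates, this loss grows as the square root of the number of states, while the loss of a trusted planner does not grow. For $A\ge S^2$, we also determined the benefit of each further round and showed that all $T$ rounds can be necessary.

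Two questions remain open. Our bounds do not match in their dependence on $T$. For $2\le R<T$ and $A<S^2$, we also do not know the exact dependence on $S$.

## Appendix I. Proof of Lemma 1

For $|\lambda z|\le1/2$, we have $\mathbf Ee^{zN_i}=(1-\lambda^2z^2)^{-1}\le e^{2\lambda^2z^2}$. Fix a nonzero vector $x$, and put
$$K=2\lambda\big(\sqrt p\,\|x\|_2+p\|x\|_\infty\big),\qquad z=p/K.$$
Then $\mathbf Ee^{\pm zN^\top x}\le e^{p/2}$. Since $|y|^p\le(p/(ez))^pe^{z|y|}$ for all real $y$,
$$\mathbf E|N^\top x|^p\le2e^{-p/2}K^p\le K^p.$$
Taking $x$ to be a coordinate vector proves the first claim.

For random $x$, the $L^p$ norms of $\|x\|_2$ and $\|x\|_\infty$ are at most $\sqrt S\,u$ and $S^{1/p}u$. Conditioning on $x$ gives
$$\|N^\top x\|_{L^p}\le2\lambda\big(\sqrt{pS}+pS^{1/p}\big)u.$$
If $S\le e^p$, then $pS^{1/p}\le ep$. Otherwise $pS^{1/p}\le\sqrt{pS}\cdot\sqrt p\,e^{1-p/2}\le\sqrt{2pS}$. The second claim follows in both cases.

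## Appendix II. Proof of Lemma 2

Use the states $s_0$, Hit and Miss, with the rewards of Section IV-B. Start from the model in which every action at $s_0$ leads to Miss. Some action $a$ is chosen first with probability at most $1/A$.

Move mass $x=\min\{1,\sigma\log A/4\}$ in $P_{(s_0,a)}$ from Miss to Hit. This takes at most $g=\lceil\log A/(2\epsilon)\rceil$ adjacencies, and $e^{g\epsilon}\le e\sqrt A$. If $y$ is the probability of choosing $a$ in the new model, the loss there is $x(1-y)$.

If $A\ge16$, then (2) gives $y\le e\sqrt A\,(1/A+\delta/\epsilon)\le0.7$. If $A<16$, we apply (2) in the other direction to the complementary event and obtain $1/2\le11(1-y+\delta/\epsilon)$. In both cases $1-y\ge1/25$, which proves the lemma.

## Appendix III. Proof of Lemma 3

Consider a pair $h$ in layer $t<R$ with a fresh key. The number of $i\in I_h$ with $w_h(i)=v_{t+1}(i)$ is binomial with parameters $m$ and $1/q$. By the Chernoff bound and (5), it exceeds $2m/q$ with probability at most $e^{-m/(12R)}\le A^{-10}$.

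There are at most $A$ such pairs if $R=1$, and at most $SA\le A^2$ otherwise. With probability at least $1-A^{-8}\ge0.99$, each of them therefore puts mass at most $2m\mu/q=\rho/(2R)$ on the good states of the next layer. Assume this event.

A state in layer $t$ at stage $t$ has optimal value at most $\rho^{R-t}$. Good states attain this value by following the planted actions, because $T\ge R+1$.

We show by backward induction that every state outside $G_t$, and every unplanted action in a layer $t<R$, has value at most
$$\rho^{R-t}\,\frac{R-t}{2R}.$$
States of layer $R$ outside $G_R$ have value zero. An unplanted action in layer $t<R$ has value at most
$$\frac\rho{2R}\,\rho^{R-t-1}+\rho\cdot\rho^{R-t-1}\,\frac{R-t-1}{2R}=\rho^{R-t}\,\frac{R-t}{2R}.$$
States outside $G_t$ have only unplanted actions, which completes the induction. The case $t=0$ is the claim.

## Appendix IV. Proof of Lemma 4

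Write $w=w_h$, $I=I_h$ and $Y=\tau_j$. The other vectors of the model are independent of $(w,I)$, so privacy inequalities remain valid after averaging over them.

We first show that $Y$ is private with respect to single coordinates of $w$. Take $g=\lfloor1/\epsilon\rfloor$ in (2), and note that $gb/2\ge\sigma/4\ge\mu$. After mass $\mu$ is moved between two entries of $P_h$, an event of probability $F$ has probability at most $eF+2\delta/\epsilon$.

Fix an event for $Y$ and two keys $w,w'$ that differ only in coordinate $i$. Let $F$ and $F'$ be its probabilities under these keys, and let $F_1$ and $F_1'$ be its probabilities given also that $i\in I$. Given $i\notin I$, it has the same probability $F_0$ under both keys. With $f=m/n$,
$$F=(1-f)F_0+fF_1,\qquad F'=(1-f)F_0+fF_1'.$$

When $i\in I$, changing $w$ to $w'$ moves mass $\mu$. So does replacing $i$ by a uniform element outside $I$, and this replacement produces a uniform $m$-set that avoids $i$. Hence $F_1\le e\min\{F_0,F_1'\}+2\delta/\epsilon$. Since the minimum is at most both $F_1'$ and $F'$,
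$$F-F'=f(F_1-F_1')\le f\big((e-1)F'+2\delta/\epsilon\big).$$
With $\epsilon_1=2m/n\le1$, we obtain
$$F\le e^{\epsilon_1}F'+\epsilon_1\delta/\epsilon.\tag{7}$$

Now let $w$ be uniform, and define
$$\phi_i(c)=q\,\mathbb P_t\big(w(i)=c\mid Y,w(1),\dots,w(i-1)\big).$$
By (F1) and the chain rule, $L_{h,j}(w)=\prod_i\phi_i(w(i))$. Let $B_i$ be the event that $|\log\phi_i(c)|>2\epsilon_1$ for some $c\in[q]$.

Condition on the first $i-1$ coordinates of $w$. Let $\nu_c$ be the law of $Y$ given $w(i)=c$, and let $\nu$ be the average of these laws. Then $\phi_i(c)=d\nu_c/d\nu$, and (7) holds in both directions between $\nu_c$ and $\nu$.

For $E=\{\phi_i(c)>e^{2\epsilon_1}\}$, this gives $(e^{2\epsilon_1}-e^{\epsilon_1})\nu(E)\le\epsilon_1\delta/\epsilon$, so $\nu(E)\le\delta/\epsilon$. For $E=\{\phi_i(c)<e^{-2\epsilon_1}\}$, it gives $(1-e^{-\epsilon_1})\nu(E)\le\epsilon_1\delta/\epsilon$, so $\nu(E)\le2\delta/\epsilon$. Using $nq\le S$ and (1),
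$$\mathbb P_t\Big(\bigcup_iB_i\Big)\le\frac{3nq\delta}\epsilon\le\frac3{400A}.$$

Let $U_i=\log\phi_i(w(i))$ outside $B_i$, and let $U_i=0$ on $B_i$. Given $Y,w(1),\dots,w(i-1)$, the event $B_i$ is determined, $|U_i|\le2\epsilon_1$, and $e^{-U_i}$ has mean one. By Hoeffding's lemma, the conditional mean of $U_i$ is then at most $2\epsilon_1^2$. The Azuma–Hoeffding inequality gives, for $x>0$,
$$\mathbb P_t\Big(\sum_iU_i>2n\epsilon_1^2+x\Big)\le\exp\Big(-\frac{x^2}{8n\epsilon_1^2}\Big).$$
Our choice of $m$ ensures $n\epsilon_1^2\le10^{-4}\log A$. For $x=0.09\log A$, the threshold is at most $\log M$ and the right side is at most $A^{-10}$. Therefore
$$\mathbb P_t\big(L_{h,j}(w)>M\big)\le\frac3{400A}+A^{-10}\le\frac1{100A}.$$

## Appendix V. Proof of Lemma 5

We work under $\mathbb P_{t+2}$. All keys in layer $t$ are fresh, and $v_{t+1}$ is uniform and independent of the transcript. For $h$ in layer $t$, write $L_h=L_{h,R-t}$ and $Y_h=\min\{L_h(v_{t+1}),M\}$. By (F1) and Lemma 4,
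$$\begin{aligned}\mathbf E\big[L_h(v_{t+1})\mathbf 1\{L_h(v_{t+1})>M\}\big]&=\mathbf E\sum_wq^{-n}L_h(w)\mathbf 1\{L_h(w)>M\}\\&=\mathbb P\big(L_h(w_h)>M\big)\le\beta .\end{aligned}$$
Together with (F2), this gives, for $h\ne h'$,
$$\mathbf EY_h\ge1-\beta,\qquad\mathbf EY_h^2\le M,\qquad\mathbf E[Y_hY_{h'}]\le1.$$
Consequently,
$$\mathbf E(Y_h-1)^2\le M-1+2\beta,\qquad\mathbf E\big[(Y_h-1)(Y_{h'}-1)\big]\le2\beta .$$
Finally, $\sum_{s\in G}X_s=\frac1A\sum_h(Y_h-1)$, where the second sum runs over the $kA$ pairs at states of $G$. Expanding the square proves the lemma.
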